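# Limits of Opponent-Aware Basin Entry: An Own-Learning Ceiling and a Sharp Heating Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Opponent-aware corrections can raise the probability that multi-agent policy gradient reaches a preferred equilibrium. We ask whether tuning Meta-MAPG can raise it to one. With exact inner updates and logit policies over two actions per state, it cannot. Every strict equilibrium of a stochastic game attracts an open set of initialisations common to all shaping weights, unroll lengths and adaptive schedules. In Stag Hunts on dense graphs, the best schedule has the same cooperation threshold as ordinary policy gradient. The obstruction is the own-learning term, and the restriction to two actions is necessary: one dominated action can remove the ceiling. Peer learning alone can reach probability one, but only if its weight grows quadratically in training time for a fixed unroll, or linearly for arbitrary unrolls. Our lower bounds have constants $4/27$ and $27/16$, both sharp in Stag Hunt. On a directed ring of $N$ agents, the required weight is $(N!)^2$ up to exponential factors.

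## 1 Introduction

Shcherbinin et al. (2026) proposed using Meta-MAPG (Kim et al., 2021) to select among equilibria. Their method adds own-learning and peer-learning corrections to policy gradient (PG), then cools the corrections away. In their Stag Hunt experiments, the cooperative share of initialisations rises from $29.8\%$ to $62.8\%$ as the shaping weight goes from $0$ to $5$. Their theory concerns small weights near the target, so it leaves open where this trend ends. They also ask what own-learning contributes at long horizons and whether the mechanism scales. We approach these questions from the equilibrium that the agents are trying to leave.

For binary-action games we prove that the full correction has a ceiling. Near any strict equilibrium, every coordinate of the meta-gradient points toward that equilibrium, for all unroll lengths at once. When each agent has little influence on each other agent, the trapping region becomes large. In dense Stag Hunts, whenever PG fails with probability tending to one because mean initial cooperation is too low, every schedule of full Meta-MAPG fails too. Peer learning alone succeeds from the same initialisations. The ceiling depends on the action set: it disappears when one agent receives a third, strictly dominated action.

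We then determine the cost of peer learning alone. Bounded weights never eliminate a strict equilibrium, whatever the unroll lengths or handoff rule. The weight has to be *heated*, and we find the least sufficient growth rate in Stag Hunt, including its leading constant. Finally, we show that the required weight is linear in the degree when interactions are mutual, but grows like a squared factorial on a directed ring.

## 2 Related Work

**Opponent-aware learning.** LOLA (Foerster et al., 2018) differentiates through an opponent's update, and Letcher et al. (2019) analyse its fixed points and local stability. Bighashdel et al. (2023) show that learning anticipation can cause miscoordination in a two-action common-payoff game. The closest work is Shcherbinin et al. (2026), from which we take the basin-entry objective, the weight schedules and the comparison between full and peer-only updates. We know of no earlier limit on basin entry that holds uniformly over weights and unroll lengths.

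**Other selection mechanisms.** Peysakhovich and Lerer (2018) enlarge the cooperative basin using prosocial rewards. Mahesh et al. (2026) destabilise the inferior equilibrium of a continuous Stag Hunt by changing the learning metric. Our heating law asks of Meta-MAPG the question that Hajek (1988) answered for simulated annealing: which schedules guarantee selection? The population results have analogues in the study of negligible players (Al-Najjar and Smorodinsky, 2000) and of reciprocity around long loops (Boyd and Richerson, 1989).

**Policy gradient near pure policies.** Giannou et al. (2022) prove local convergence of PG in stochastic games. Mei et al. (2020) establish the $1/t$ rate of softmax PG, and Li et al. (2021) give exponential lower bounds on its convergence time. Our proofs start from the same $1/t$ decay. The additional work is to control derivatives of the whole unrolled trajectory, uniformly in its length.

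## 3 Problem Setup

### 3.1 Games and Policies

Consider a finite discounted stochastic game in which each agent has two actions at each state. Index the agent–state pairs by $k=1,\dots,d$, and let $o(k)$ be the agent who owns $k$. That agent plays action $1$ with probability $p_k=1/(1+e^{-\phi_k})$. The values $V_i(p)$ are smooth on $[0,1]^d$. Write

$$
\partial_l=\frac{\partial}{\partial p_l},\qquad g_k=\partial_kV_{o(k)},\qquad s_k=p_k(1-p_k),\qquad u_k=e^{-\phi_k}=\frac{1-p_k}{p_k}.
$$

The PG field in the logits is $v_k=s_kg_k$. Let $G$ bound both $\sum_l|\partial_lV_i|$ and $\sum_l|\partial_lg_k|$, for all $i$, $k$ and $p$.

**Definition 1 (Strict equilibrium).** Relabel actions so that a given deterministic policy is $p=0$. It is a *strict equilibrium* if $g_k(0)<0$ for every $k$.

In a normal-form game this is the usual notion. In a stochastic game it says that every state is visited and every one-step deviation is strictly worse.

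### 3.2 Corrections and Schedules

As in Shcherbinin et al. (2026, Section 4.1), the inner loop iterates the exact PG map $\Phi(\phi)=\phi+\eta v(\phi)$. We assume $0<\eta\le 1/(10G)$. Write $\phi(L)=\Phi^L(\phi)$, with probabilities $p(L)$ and odds $u(L)$. The full correction is

$$
M_{L,k}=\frac{\partial}{\partial\phi_k}V_{o(k)}(p(L))=\sum_l \partial_lV_{o(k)}(p(L))\,\frac{\partial p_l(L)}{\partial\phi_k}. \tag{1}
$$

The terms with $o(l)=o(k)$ form $M^{\rm own}_{L,k}$, and the others form $M^{\rm peer}_{L,k}$. These are the own- and peer-learning expectations displayed in that paper. Indeed, with exact inner updates, only the score of the final trajectory is correlated with the final return.

The *full* and *peer-only* algorithms are

$$
\phi^{(n+1)}=\phi^{(n)}+\alpha_nF(\phi^{(n)}),\qquad F=v+\lambda_nM_{L_n}\quad\text{or}\quad F=v+\lambda_nM^{\rm peer}_{L_n}.
$$

**Definition 2 (Schedule).** A *schedule* chooses steps $\alpha_n\in(0,1]$, weights $\lambda_n\ge0$ and unroll lengths $L_n\ge1$, with training time $t_n=\sum_{j<n}\alpha_j\to\infty$. Its choices may depend on the game and on the run so far.

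This includes shape-then-cool schedules with any handoff rule. Pure equilibria lie at infinite logits, so we describe the target region $\mathcal B_W$ in probability space. For an algorithm $A$ with random initialisation, put $p_{\rm entry}(A,T)=\Pr(p^{(T)}\in\mathcal B_W)$.

### 3.3 Stag Hunts

Fix $a>c>0$ and $b>0$. Each of $N$ agents has $\Delta$ neighbours, whose average cooperation probability is $\bar p_i$, and receives

$$
V_i=p_i(a\bar p_i-c)+b\bar p_i .
$$

Cooperation (C) beats defection (D) exactly when $\bar p_i>p^*:=c/a$. All-C and all-D are strict equilibria, and all-C pays everyone more. We can take $G=2a+b$ for every $N$. The case $N=2$, $\Delta=1$ is the classical game, with payoffs $a-c+b>b>0>-c$.

## 4 The Own-Learning Ceiling

### 4.1 A Trap Common to All Schedules

For a fixed unroll, own-learning is of first order in the deviation probabilities at a strict equilibrium, whereas peer learning is of third order. A long unroll might reverse this comparison by accumulating influence over many steps. The first result shows that it never does.

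**Proposition 1 (Own-learning ceiling).** *For all $\kappa,\delta,G>0$ there is $\varepsilon_0>0$, independent of the numbers of agents and states, with the following property. Let $B=\{p:0<p_k\le\hat p_k\text{ for all }k\}$, where $\rho:=\max_k\hat p_k\le1-\delta$. Suppose that on $B$*

$$
g_k\le-\kappa,\qquad |\partial_lg_k|\le\iota\quad(l\ne k),\qquad \iota\rho\le\varepsilon_0 .
$$

1. ***Sign.*** *On $B$, $M_{L,k}<0$ for every $k$ and every $L$.*
2. ***Trap.*** *Under every schedule, a full run started in $B$ decreases coordinatewise to $0$.*
3. ***Ceiling.*** *Every strict equilibrium has such a box. If some strict equilibrium lies outside the closure of $\mathcal B_W$ and the initialisation has full support, then*
$$
\sup_{A,T}\,p_{\rm entry}(A,T)<1,
$$
*where $A$ ranges over all schedules of the full algorithm.*

Appendix A contains the proof.

Invariance of $B$ uses only signs. It therefore holds for every nonnegative combination of $v,M_1,M_2,\dots$, even with different weights for different agents. This covers meta-objectives summed along the unroll, and the alternative normalisation $(1-\lambda)v+\lambda M_L$ for $0\le\lambda\le1$.

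The ceiling also survives the outer-loop errors considered by Shcherbinin et al. Add to $F$ martingale-difference noise with conditional second moment at most $\sigma^2$, and a bias with $\sum_n\alpha_n\|b_n\|\le R_0$. Fix square-summable steps. Until the run leaves $B$, its drift is negative. If every logit starts more than $R+R_0$ below its upper limit in $B$, Doob's inequality bounds the exit probability by $\sigma^2\sum_n\alpha_n^2/R^2$.

### 4.2 Large Populations

The condition $\iota\rho\le\varepsilon_0$ also holds on large boxes when pairwise influence is small. This identifies the asymptotic performance of the best schedule.

**Proposition 2 (No gain on dense graphs).** *Consider Stag Hunt on an undirected $\Delta$-regular graph. Draw the initial probabilities independently from a distribution on $[\delta,1-\delta]$ with mean $\mu$. Put $\epsilon=N\exp(-\Delta(\mu-p^*)^2/2)$.*

1. ***Below the threshold.*** *If $\mu<p^*$ and $\Delta\ge\Delta_0(a,b,c,\delta,\mu)$, then with probability at least $1-\epsilon$ the full algorithm converges to all-D under every schedule.*
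2. ***Above the threshold.*** *If $\mu>p^*$, ordinary PG converges to all-C with probability at least $1-\epsilon$.*
3. ***Without own-learning.*** *The peer-only algorithm with $L=1$ and constant weight $\lambda\ge a\Delta/(\eta b(a-c)\delta^2)$ converges to all-C from every point of $[\delta,1)^N$.*

Appendix B contains the proof.

When $\Delta/\log N\to\infty$, optimising over all schedules leaves the PG threshold $p^*$ unchanged. Below that threshold, deleting own-learning changes the limiting success probability from zero to one.

### 4.3 One Dominated Action Removes the Ceiling

Take the two-player Stag Hunt with $c=1$. Give agent 2 a third action X, which acts like D but costs agent 2 one extra unit. Agent 1 cooperates with probability $p$, and agent 2 uses a softmax policy $(q_{\rm C},q_{\rm D},q_{\rm X})$. Then

$$
V_1=p(aq_{\rm C}-1)+bq_{\rm C},\qquad V_2=q_{\rm C}(ap-1)-q_{\rm X}+bp .
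$$

Action X is strictly dominated, and (D,D) remains a strict equilibrium. Each agent's full correction is still the gradient of its $L$-step value with respect to its own logits.

**Proposition 3 (Two actions are necessary).** *Let $\alpha_n=\eta$. From every initialisation at which PG converges to (D,D), the full algorithm converges to (C,C) under some schedule with a single nonzero $\lambda_n$.*

Appendix C contains the proof.

The ratio $q_{\rm C}/q_{\rm X}$ forgets perturbations more slowly than the other variables. Near (D,D), this ratio matters to agent 1 at leading order but not to agent 2. A sufficiently long unroll therefore lets agent 1's peer term dominate both own-learning terms.

## 5 The Cost of Peer Learning Alone

### 5.1 A Sharp Heating Law

Return to binary-action games. At a strict equilibrium define

$$
c_k=-g_k(0),\qquad c=\min_kc_k,\qquad K_{kl}=\partial_kg_l(0)\,\partial_lV_{o(k)}(0),\qquad K=\max_k\sum_{l:\,o(l)\ne o(k)}\max(K_{kl},0).
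$$

Here $K_{kl}$ multiplies the effect of $k$ on a peer's incentive by the benefit of that peer's response. At (D,D) in the two-player Stag Hunt, $c$ has its earlier meaning and $K=ab$. Set

$$
\beta_2=\frac{4c^3}{27K},\qquad \beta_1=\frac{27c^3}{16K},
$$

with both infinite if $K=0$.

**Proposition 4 (Heating law).** *Consider the peer-only algorithm.*

1. ***Lower bound in every game.*** *Fix a strict equilibrium and constants $\beta,C_0>0$. A nonempty open set of initialisations converges to that equilibrium under all schedules satisfying, for every $n$,*
   - *(a) $\lambda_n\eta L_n\le\beta t_n^2+C_0$, provided $\beta<\beta_2$; or*
   - *(b) $\lambda_n\le\beta t_n+C_0$ with arbitrary $L_n$, provided $\beta<\beta_1$.*
2. ***Matching upper bound.*** *In the two-player Stag Hunt with $\alpha_n\to0$, every initialisation converges to (C,C) if*
   - *(a) $L_n=L$ is fixed and $\liminf\lambda_n\eta L/t_n^2>\beta_2$; or*
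   - *(b) $\liminf\lambda_n/t_n>\beta_1$ and the unroll follows this rule, for a sufficiently large constant $R$: take $L_n=\lceil\max(u_1,u_2)/(2c\eta)\rceil$ when $\min(u_1,u_2)\ge R$, and $L_n=1$ otherwise.*

Appendix D contains the proof.

Thus the best unroll schedule saves exactly one power of training time. Shaping can stop once both cooperation probabilities exceed $p^*$, but no bounded warm-up weight brings every initialisation that far.

### 5.2 One-Way Interaction

In Proposition 2, an agent directly influences the peers on whom its payoff depends. On the *directed ring*, agent $i$ has the single neighbour $i-1$ modulo $N$, so its influence must travel around the population.

**Proposition 5 (Factorial cost).** *Fix $0<\underline p\le\rho<p^*$. There is a constant $C$, independent of $N\ge3$, such that the following hold on the directed ring from every initialisation in $[\underline p,\rho]^N$.*

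1. ***Lower bound.*** *If $\sup_n\lambda_n\le C^{-N}(N!)^2$, both algorithms converge to all-D, whatever the unroll lengths.*
2. ***Upper bound.*** *One peer-only step with $L_0=N-1$ and $\alpha_0\lambda_0\ge C^N(N!)^2$, followed by PG, gives convergence to all-C.*

Appendix E contains the proof.

## 6 Conclusion and Limitations

In binary-action games with an unwanted strict equilibrium, full Meta-MAPG cannot push basin entry to one. In dense Stag Hunts it cannot even move the PG threshold. Peer learning alone can do both in these Stag Hunts, and its cost is governed by the heating law and by the distance that influence has to travel.

The results concern logit or softmax policies and exact inner updates. Differentiating through a sampled inner loop gives a different meta-gradient, which we have not analysed. The ceiling does not cover updates that put negative weight on $v$, and its constant $\varepsilon_0$ is not optimised to give a numerical limit for the published two-player experiments. Strictness also excludes equilibria with unvisited states, such as those of the noiseless iterated Prisoner's Dilemma. Proposition 3 shows that larger action sets behave differently. Characterising their schedule-independent traps remains open.

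## A Proof of Proposition 1: Own-Learning Ceiling

Put $\kappa_0=\kappa\delta^2$ and $\tau=\eta L$. A superscript $+$ denotes the next iterate. Steps 1–3 do not use the smallness of $\iota\rho$.

### Step 1: The inner update in odds coordinates

Let $z_k=-\eta s_kg_k\in(0,1/40]$ and $E(z)=(e^z-1)/z$. One inner step is

$$
u_k^+=u_ke^{z_k}=u_k+\eta h_k(p),\qquad h_k=-(1-p_k)^2g_kE(z_k).
$$

Differentiation gives

$$
\partial_lh_k=-(1-p_k)^2e^{z_k}\partial_lg_k+\mathbf 1_{l=k}\Big[2(1-p_k)g_kE(z_k)+\eta(1-p_k)^2(1-2p_k)g_k^2E'(z_k)\Big].
$$

Consequently, on $B$,

$$
\kappa_0\le h_k\le2G,\qquad \sum_l|\partial_lh_k|\le4G,\qquad |\partial_lh_k|\le2\iota\quad(l\ne k).
$$

The inner orbit decreases, so it stays in $B$. Since $1/p_k=1+u_k$,

$$
\frac{p_k}{1+2G\eta\ell p_k}\le p_k(\ell)\le\frac{p_k}{1+\kappa_0\eta\ell p_k}\le P_\ell:=\frac{\rho}{1+\kappa_0\eta\ell\rho}. \tag{2}
$$

### Step 2: Summability

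The numbers $x_\ell=1/p_k+\kappa_0\eta\ell$ satisfy $x_{\ell+1}\le2x_\ell$. Bounding $x_\ell^{-2}$ by $2/(x_\ell x_{\ell+1})$ and telescoping yields

$$
S_k(L):=\eta\sum_{\ell<L}p_k(\ell)^2\le\frac{2\tau p_k^2}{1+\kappa_0\tau p_k}\le\frac{2\rho}{\kappa_0}. \tag{3}
$$

Put $\varepsilon_\ell'=4G\eta P_\ell^2\le2/5$. The same calculation gives $\sum_\ell\varepsilon_\ell'\le\log A$, where

$$
A=e^{8G\rho/\kappa_0}\le A_0:=e^{8G/\kappa_0}.
$$

### Step 3: Sensitivities

Fix $k$ and let $J_l(\ell)=\partial u_l(\ell)/\partial u_k(0)$. Then $J(0)=e_k$ and

$$
J_l(\ell+1)=J_l(\ell)-\eta\sum_m\partial_mh_l(p(\ell))\,p_m(\ell)^2J_m(\ell). \tag{4}
$$

Hence $\|J(\ell)\|_\infty\le\prod_j(1+\varepsilon_j')\le A$. The quantity $Y=\max_{l\ne k}|J_l|$ satisfies

$$
Y(\ell+1)\le(1+\varepsilon_\ell')Y(\ell)+2\iota A\eta p_k(\ell)^2,
$$

so

$$
Y(L)\le2\iota A^2S_k(L)\le4A^2\iota\rho/\kappa_0. \tag{5}
$$

In the equation for $J_k$, the multiplier differs from $1$ by at most $\varepsilon_\ell'$, and the other terms total at most $\varepsilon_\ell'Y(\ell)$ in absolute value. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain

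$$
J_k(L)\ge A^{-2}-A\log A\,\sup_\ell Y(\ell). \tag{6}
$$

### Step 4: The sign of the meta-gradient

With $i=o(k)$, equation (1) becomes

$$
M_{L,k}=u_k\sum_l\partial_lV_i(p(L))\,p_l(L)^2J_l(L). \tag{7}
$$

For small $\varepsilon_0$, (5) and (6) give $J_k(L)\ge1/(2A_0^2)$. The summand with $l=k$ is then at most $-\kappa p_k(L)^2/(2A_0^2)$. The others total at most $2G\iota A_0^2P_L^2S_k(L)$. By (2) and (3),

$$
\frac{P_L^2S_k(L)}{p_k(L)^2}
\le\frac{2\tau\rho^2(1+2G\tau p_k)^2}{(1+\kappa_0\tau\rho)^2(1+\kappa_0\tau p_k)}
\le\Big(\frac{2G}{\kappa_0}\Big)^2\frac{2\tau\rho^2}{1+\kappa_0\tau\rho}
\le\frac{8G^2\rho}{\kappa_0^3}.
$$

This bound depends neither on $L$ nor on the ratios between coordinates. Therefore

$$
M_{L,k}\le u_kp_k(L)^2\Big(-\frac{\kappa}{2A_0^2}+\frac{16G^3A_0^2}{\kappa_0^3}\,\iota\rho\Big)<0
$$

when $\varepsilon_0$ is small enough. This proves part 1.

### Step 5: The outer iteration

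In $B$ we have $F_k\le-\kappa s_k$, so every coordinate decreases. A positive limit for $p_k$ would contradict $\sum_n\alpha_n=\infty$. This proves part 2.

At a strict equilibrium, take $\kappa=\frac12\min_k|g_k(0)|$, $\delta=1/2$, $\iota=G$ and a sufficiently small box. If the box is disjoint from $\mathcal B_W$, then $p_{\rm entry}\le1-\Pr(p^{(0)}\in B)<1$ for all schedules and horizons. ∎

## B Proof of Proposition 2: No Gain on Dense Graphs

### Step 1: Concentration

By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon$ every initial $\bar p_i$ lies on the same side of $(\mu+p^*)/2$ as $\mu$.

If $\mu<p^*$, apply Proposition 1 with $\hat p=p^{(0)}$, $\kappa=a(p^*-\mu)/2$ and $\iota=a/\Delta$. Its hypothesis holds once $\Delta\ge a/\varepsilon_0$.

If $\mu>p^*$, every $g_i$ is initially positive and can only increase under PG. Hence every $p_i$ increases to $1$. This proves parts 1 and 2.

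### Step 2: A lower bound on the peer term

In a Stag Hunt, $D\Phi$ has nonnegative entries and diagonal entries at least $1/2$. Its $(j,i)$ entry is $\eta as_is_j/\Delta$ when $i$ is a neighbour of $j$. An inner step moves each logit by at most $1/40$, so $s_j(L)\ge2^{-L}s_j$. Also, $\partial_jV_i\ge b/\Delta$ for each neighbour $j$ of $i$. On an undirected graph it follows that

$$
M^{\rm peer}_{L,i}\ge2^{1-2L}\,\frac{\eta ab}{\Delta^2}\,s_i\sum_{j\sim i}s_j^2 .
$$

Suppose every neighbour of $i$ has $p_j\ge\delta$. Put $y=1-\bar p_i$ and $\Lambda=2^{1-2L}\lambda\eta ab\delta^2/\Delta$. By Jensen's inequality, the peer-only field satisfies

$$
F_i/s_i\ge a-c-ay+\Lambda y^2\ge a-c-\frac{a^2}{4\Lambda}.
$$

Thus

$$
\lambda\ge\frac{4^{L-1}a\Delta}{\eta b(a-c)\delta^2}\quad\Longrightarrow\quad F_i\ge\frac{a-c}{2}\,s_i. \tag{8}
$$

For $L=1$, this shows that every coordinate increases to $1$ from any point of $[\delta,1)^N$. ∎

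## C Proof of Proposition 3: Two Actions Are Necessary

### Step 1: Coordinates

Let $\psi$ denote agent 2's logits, and put

$$
q=q_{\rm C}+q_{\rm X},\qquad u=\frac{1-p}{p},\qquad w=\frac{1-q}{q},\qquad r=\psi_{\rm C}-\psi_{\rm X},\qquad z=\tanh\frac r2 .
$$

Then $q_{\rm C}=q(1+z)/2$. With $\bar V=-q+apq_{\rm C}$, the PG increments of $\psi$ are

$$
y_{\rm C}=\eta q_{\rm C}(ap-1-\bar V),\qquad y_{\rm X}=-\eta q_{\rm X}(1+\bar V),\qquad y_{\rm D}=-y_{\rm C}-y_{\rm X}.
$$

Each is $q$ times a polynomial in $(p,q,z)$. Moreover,

$$
w^+=\frac{we^{y_{\rm D}}}{\frac{1+z}{2}e^{y_{\rm C}}+\frac{1-z}{2}e^{y_{\rm X}}}.
$$

Hence PG has the form

$$
u^+=u+\eta h,\qquad w^+=w+\eta H,\qquad r^+=r+\eta q\Theta, \tag{9}
$$

where $h,H,\Theta$ are smooth functions of $(p,q,z)\in[0,1]^2\times[-1,1]$ satisfying

$$
h(0,0,z)=1,\qquad H(0,0,z)=\frac{3+z^2}{2},\qquad \Theta=-z(1+\bar V)+\frac{ap(1+z)}2 .
$$

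Consider a PG orbit converging to (D,D). By (9), $u_n\sim\eta n$, and $w_n$ is of order $n$. So $q_n\to0$ and $\sum_nq_n=\infty$. Since $r^+-r=\eta q_n(-\tanh(r/2)+o(1))$, we get $r_n\to0$. Therefore

$$
p_n\sim\frac1{\eta n},\qquad q_n\sim\frac{2}{3\eta n},\qquad z_n\to0 .
$$

### Step 2: The slowest perturbation

Let $(U_n,W_n,R_n)$ be a tangent vector in the coordinates $(u,w,r)$, transported along this orbit. Set $X=(U_n/n^2,\,W_n/n,\,R_n)$. The corresponding variations are

$$
\delta p=-(\eta^{-2}+o(1))X_1,\qquad \delta q=O(1/n)X_2,\qquad \delta z=(\tfrac12+o(1))X_3 .
$$

At the origin, $\partial_zh=\partial_zH=\Theta=0$, $\partial_p\Theta=a/2$ and $\partial_z\Theta=-1$. Linearising (9) gives

$$
X^+=\Big(I+\frac{Q+o(1)}{n}\Big)X,\qquad
Q=\begin{pmatrix}-2&0&0\\-\partial_pH(0)/\eta&-1&0\\-a/(3\eta^2)&0&-1/3\end{pmatrix}.
$$

The largest eigenvalue is $-1/3$. Its right eigenvector is $e_3$, and its eigen-coordinate is $\chi=X_3-aX_1/(5\eta^2)$. Let $Z$ collect the other two eigen-coordinates. Since $\chi(-e_1)>0$, we can choose a cone $\{|Z|\le C\chi\}$ with $-e_1$ in its interior. Uniformly over nonzero vectors in this cone, the ratio $\zeta=|Z|/\chi$ satisfies

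$$
\chi^+=\Big(1-\frac{1+o(1)}{3n}\Big)\chi,\qquad \zeta^+\le\Big(1-\frac1{2n}\Big)\zeta+o(1/n). \tag{10}
$$

Thus the cone is invariant from some time $n_0$ onward, and $\zeta\to0$ for every nonzero solution in it.

Let $X^*$ be the solution obtained by perturbing agent 1's logit upward at time $n_0$. It starts at a positive multiple of $-e_1$. Hence

$$
X^*_n=\chi_n(e_3+o(1)),\qquad \chi_n>0 .
$$

For any other solution $X$, both $X^*\pm\epsilon X$ start in the cone if $\epsilon>0$ is small. Their $\chi$-coordinates are positive and sum to $2\chi_n$. Subtracting the two solutions gives $X_n=O(\chi_n)e_3+o(\chi_n)$.

### Step 3: Comparing the meta-gradients

For every solution, the first equation of (9) now gives $U_{n+1}-U_n=o(\chi_n)$. By (10), $n\chi_n\to\infty$ with increments $(2/3+o(1))\chi_n$. The Stolz–Cesàro theorem yields $U_n=o(n\chi_n)$. Therefore every solution satisfies

$$
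\delta p=o(\chi_n/n),\qquad \delta q=o(\chi_n/n),\qquad \delta q_{\rm C}=O(\chi_n/n).
$$

For $X^*$, more precisely, $\delta q_{\rm C}\sim\chi_n/(6\eta n)$. The payoff variations are

$$
\delta V_1=(aq_{\rm C}-1)\,\delta p+(ap+b)\,\delta q_{\rm C},\qquad
\delta V_2=-\delta q+(aq_{\rm C}+b)\,\delta p+ap\,\delta q_{\rm C}.
$$

Take $n=n_0+L$ and let $L\to\infty$. At the iterate $n_0$, agent 1's correction satisfies $M_{L,1}\sim b\chi_n/(6\eta n)>0$. Every component of agent 2's correction is $o(M_{L,1})$.

### Step 4: One shaped step

Run PG until time $n_0$, and use $\lambda_{n_0}=\Lambda/(\eta M_{L,1})$. As $L\to\infty$, this update tends to the PG update plus $\Lambda$ in agent 1's logit. Choosing first $\Lambda$ and then $L$ large puts $(p,\psi)$ arbitrarily close to $(1,\psi')$, where $\psi'$ is agent 2's ordinary next iterate.

The PG map extends continuously to $p=1$ and preserves that face. There, agent 2 faces a one-state problem whose rewards span an interval of length $a$, with unique best action C. Softmax gradient ascent on such a problem converges to the optimal value whenever $\eta a\le1/8$ (Agarwal et al., 2021, Theorem 5.1 of the arXiv version). Thus $q_{\rm C}\to1$ on this face. By continuity, all PG orbits starting near $(1,\psi')$ enter

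$$
\Omega=\{p>1/a,\ q_{\rm C}>\max(1/a,1/2)\}.
$$

In $\Omega$, $p$ increases, and for $j\in\{{\rm D},{\rm X}\}$,

$$
y_{\rm C}-y_j\ge\eta(2q_{\rm C}-1)(ap-1)(1-q_{\rm C})>0 .
$$

So $\Omega$ is invariant, and both $p$ and $q_{\rm C}$ increase to $1$. ∎

## D Proof of Proposition 4: Heating Law

### Step 1: An expansion uniform in the unroll length

Apply Appendix A near the strict equilibrium, with $\rho=\max_lp_l\to0$. All error terms in this step are uniform in $L$.

We have $A=1+O(\rho)$, so $J_k=1+O(\rho)$ by (6) and $\|J\|_\infty\le A$. For $l\ne k$, we have $-\partial_kh_l=\partial_kg_l(0)+O(\rho)$. Sum (4) over time, and use (5) to bound the terms with $m\ne k$. This gives

$$
J_l(L)=\big(\partial_kg_l(0)+O(\rho)\big)S_k(L).
$$

Since $h_l=c_l+O(\rho)$, we also have $1/p_l(\ell)=(1+O(\rho))(u_l+c_l\eta\ell)$. Telescoping as in (3) yields

$$
S_k(L)=(1+O(\rho))\,\frac{\tau}{u_k(u_k+c_k\tau)} .
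$$

Substitution into (7) gives

$$
M^{\rm peer}_{L,k}=\sum_{l:\,o(l)\ne o(k)}\big(K_{kl}+O(\rho)\big)\frac{\tau}{(u_k+c_k\tau)(u_l+c_l\tau)^2}. \tag{11}
$$

We will also use the identity

$$
\max_{\tau\ge0}\frac{\tau}{(m+c\tau)^3}=\frac4{27cm^2},\qquad\text{attained at }\tau=\frac m{2c}. \tag{12}
$$

### Step 2: The lower bound

Choose $c'<c$ and $K'>K$ so that $\beta$ remains below the relevant threshold computed from $c'$ and $K'$. Suppose all $u_l\ge m$, with $m$ large. By (11) and $e^{-x}\ge1-x$, an outer step satisfies

$$
u_k^+\ge u_k+\alpha_nc'-\alpha_n\lambda_nK'\frac{\tau u_k}{(u_k+c'\tau)(m+c'\tau)^2}. \tag{13}
$$

Set $m_n=w(t_n+t_*)$, where $w$ is specified below and $t_*$ is a large constant. We show by induction that all $u_k^{(n)}\ge m_n$ whenever this holds at $n=0$.

In case (a), take $w=2c'/3$. For large $t_*$, the hypothesis gives $\lambda_n\tau\le\beta m_n^2/w^2$ for all $n$. The fraction in (13) is at most $\tau/m_n^2$, so

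$$
u_k^+\ge u_k+\alpha_n(c'-K'\beta/w^2)\ge m_n+\alpha_nw=m_{n+1}.
$$

In case (b), take $w=c'/2$. For large $t_*$ we have $\lambda_n\le\beta m_n/w$ and $m_n\ge c'$. By (12), the fraction in (13) is at most $4u_k/(27c'm_n^2)$. Hence

$$
u_k^+\ge u_k\Big(1-\frac{\alpha_nc'}{2m_n}\Big)+\alpha_nc'\ge m_n+\frac{\alpha_nc'}2=m_{n+1}.
$$

Since $m_n\to\infty$, every initialisation with all $u_k>m_0$ converges to the equilibrium. This proves part 1.

### Step 3: A drift estimate above the threshold

Now consider the two-player Stag Hunt. Redefine $m_n=\max_iu_i^{(n)}$, and put $u^*=(a-c)/c$. The peer term is nonnegative by Appendix B. If $m_n<u^*$ at any time, both cooperation probabilities therefore increase to $1$. Suppose for a contradiction that $m_n\ge u^*$ for all $n$.

Fix a small $\nu\in(0,1/2)$ and then a large $R$. We claim that there is $\epsilon>0$ such that, for all large $n$,

$$
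u_i>(1-\nu)m_n\quad\Longrightarrow\quad f_i:=-u_iF_i\le\frac{m_n}{t_n}-2\epsilon. \tag{14}
$$

Let $j$ be the other agent.

If $\min(u_1,u_2)<R$, then $u_j<2R$, and the unroll is a fixed $L$ or $1$. Since $\lambda_n\to\infty$, (8) eventually applies with $\delta=1/(1+2R)$. It gives $f_i\le-\frac12(a-c)(1-p_i)^2$. This is bounded above by a negative constant because $u_i\ge u^*/2$.

If both odds are at least $R$, then (11) gives

$$
u_iM^{\rm peer}_{L,i}\ge(1-\nu)^2ab\,\frac{\tau m_n}{(m_n+c\tau)^3}.
$$

For large $R$, the right side is at least $(1-\nu)^3ab\tau/m_n^2$ in case (a). In case (b), the unroll rule and (12) make it at least $(1-\nu)^3\,4ab/(27cm_n)$.

Write $x=m_n/t_n$. For small $\nu$, the hypotheses give constants $k_2>4c^3/27$ and $k_1>c^2/4$ such that eventually

$$
f_i-x\le
\begin{cases}
c-x-k_2/x^2\le c-3(k_2/4)^{1/3}<0&\text{in case (a)},\\[2pt]
c-x-k_1/x\le c-2\sqrt{k_1}<0&\text{in case (b)}.
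\end{cases}
$$

This proves (14).

### Step 4: Escape

We always have $f_i\le c$ and $u_i^+=u_i\exp(\alpha_nf_i/u_i)$.

If $u_i>(1-\nu)m_n$, bound $f_i$ by $\min(c,\,m_n/t_n-2\epsilon)$, which lies in $[-2\epsilon,c]$. Since $u_i\ge u^*/2$ and $\alpha_n\to0$, expanding the exponential gives, for large $n$,

$$
u_i^+\le m_n+\alpha_n(m_n/t_n-\epsilon). \tag{15}
$$

If $u_i\le(1-\nu)m_n$, then $F_i\ge-c/4$ gives

$$
u_i^+\le(1-\nu)e^{\alpha_nc/4}m_n\le m_n-\nu u^*/2
$$

for large $n$. So (15) eventually holds in this case too.

Taking the maximum over $i$ and dividing by $t_{n+1}=t_n+\alpha_n$, we obtain

$$
\frac{m_{n+1}}{t_{n+1}}\le\frac{m_n}{t_n}-\epsilon\,\frac{\alpha_n}{t_{n+1}} .
$$

The series $\sum_n\alpha_n/t_{n+1}$ diverges, which contradicts $m_n>0$. ∎

## E Proof of Proposition 5: Factorial Cost

Constants below may depend on $a,b,c,\eta,\underline p$ and $\rho$, but not on $N$. Steps 1–3 of Appendix A apply to the box $(0,\rho]^N$ with $\kappa=c-a\rho$ and $\delta=1-\rho$.

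### Step 1: The lower bound

Write (4) as

$$
J(L)=(I+E_{L-1})\cdots(I+E_0)e_k .
$$

By (2), $\|E_\ell\|_\infty\le C_1/(\ell+1)^2$. We also have $\|E_\ell e_k\|_\infty\le4G\eta p_k(\ell)^2$.

Each $E_\ell$ moves a perturbation at most one position forward on the ring. In the expanded product, a term can therefore reach coordinate $k-1$ only if it contains at least $N-1$ such factors. Euler's product for $\sinh$ gives

$$
\sum_{1\le n_1<\dots<n_j}(n_1\cdots n_j)^{-2}=\frac{\pi^{2j}}{(2j+1)!}.
$$

Summing separately over the earliest factor, we obtain

$$
|J_{k-1}(L)|\le4GS_k(L)\sum_{j\ge N-2}\frac{(C_1\pi^2)^j}{(2j+1)!}\le\frac{C_2^N}{(N!)^2}\,S_k(L).
$$

Only $l=k-1$ contributes to the peer term in (7). Using $S_k(L)\le2\tau p_k^2$, $u_kp_k^2=s_k$ and $\tau P_L^2\le1/\kappa_0$ gives

$$
M^{\rm peer}_{L,k}\le\frac{C_3^N}{(N!)^2}\,s_k\qquad\text{for every }L .
$$

The own-learning term is nonpositive on the box, because $D\Phi$ has nonnegative entries and $g_k<0$. For sufficiently large $C$, the assumed weight bound thus gives $F_k\le-\kappa s_k/2$ for both algorithms. Every coordinate decreases to $0$.

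### Step 2: The upper bound

For $L=N-1$, exactly one path contributes to the relevant Jacobian entry:

$$
\frac{\partial\phi_{k-1}(N-1)}{\partial\phi_k}=\prod_{\ell=0}^{N-2}\eta a\,s_{k+\ell}(\ell)\,s_{k+\ell+1}(\ell).
$$

By (2), $s_l(\ell)\ge\underline p(1-\rho)/(\ell+1)$. Since $\partial_{k-1}V_k\ge b$, it follows that

$$
M^{\rm peer}_{N-1,k}\ge\frac{C_4^{-N}}{(N!)^2}.
$$

For sufficiently large $C$, the prescribed step moves every $p_k$ above $p^*$. From there, PG increases every coordinate to $1$. ∎
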